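# Weak Factors in the Generalized Matrix Factor Model: Exact Minimax Risk and Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately weak factors can be estimated, and when they can be detected, in the generalized matrix factor model (GMFM) for mixed-type data. In a nonlinear model the unknown strong factors give each entry its own Fisher information, so in general no rescaling reduces the problem to principal component analysis. We show that the answer is nevertheless universal. Let $\lambda$ be twice the Kullback–Leibler distance to the model without the weak factors, and let $N_1$ and $N_2$ count the weak loading and weak factor parameters. To first order, the minimax risk in the Fisher metric is
$$\lambda-\frac{(\lambda^2-N_1N_2)_+^2}{\lambda(\lambda+N_1)(\lambda+N_2)},$$
and the detection boundary is $\lambda=\sqrt{N_1N_2}$. Neither depends on the links, on the mixture of variable types, or on the strong factors. One estimator attains both without knowing $\lambda$ or a prior for the loadings. The results include generalized vector factor models, such as logistic and Poisson factor analysis.

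## 1 Introduction

Matrix factor models describe a sequence of $p_1\times p_2$ matrices through a few row and column factors (Wang et al., 2019; Yu et al., 2022; Chen and Fan, 2023). Kong and Zhang (2024) extended them to mixtures of continuous, binary and count variables. Their GMFM is
$$x_{ijt}\sim g_{ijt}(\cdot\mid\pi_{ijt}),\qquad i\le p_1,\ j\le p_2,\ t\le T,\tag{1}$$
with known densities $g_{ijt}$ and $\pi_{ijt}=r_i'F_tc_j$. The case $p_2=1$ is the generalized vector factor model (Wang, 2022; Liu et al., 2023). Their theory assumes that every factor is strong. In their simulations, the information criterion often selects too few factors. This raises a basic question: how weak can a factor be before no method can find it, and how much of it can be recovered above that level?

For the homoscedastic Gaussian model the answer is classical. Principal components undergo a phase transition (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012; Onatski, 2012). Below it no test is consistent (Onatski et al., 2013). Above it, optimal singular value shrinkage has an explicit risk (Shabalin and Nobel, 2013; Gavish and Donoho, 2017).

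These results do not carry over to (1). The information in an entry is a nonlinear function of the unknown strong factors, and is not a product of row, column and time effects. Standardizing each entry destroys the low rank of the signal, while rescaling rows and columns cannot equalize the variances.

Two lines of work are closest to ours. The first treats generalized factor models with fixed parameters. It needs the signal to exceed the noise level by a diverging factor (Chen and Li, 2022; Huang and Gu, 2026). Chen and Li note that their bounds do not reflect the ratio of the two dimensions, and leave a refinement open. The second gives sharp answers when the loadings are drawn from a known prior and the noise levels are known (Lesieur et al., 2015; Miolane, 2017; Behne and Reeves, 2022; Guionnet et al., 2022; Pak et al., 2023; Mergny et al., 2024; Bandeira et al., 2024). Its formulas depend on the prior and on the whole variance profile, and it has no unknown strong factors. We know of no earlier exact minimax result for weak factors in the presence of nonlinear strong ones, even when $p_2=1$.

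We study (1) with
$$\pi=\pi^0+\theta,\qquad \pi^0_{ijt}=r_i'F_tc_j,\qquad \theta_{ijt}=(p_1p_2)^{-1/2}u_i'G_tc_j,\tag{2}$$
where $F_t$ is $k_1\times k_2$, $u_i\in\mathbb R^a$, and $G_t$ is $a\times k_2$. This is a GMFM with $k_1+a$ row factors, of which $a$ are weak. They bring $N_1=ap_1$ loading parameters and $N_2=ak_2T$ factor parameters. Define
$$\mathsf e(\lambda)=\frac{(\lambda^2-N_1N_2)_+^2}{\lambda(\lambda+N_1)(\lambda+N_2)},\qquad \mathcal R(\lambda)=\lambda-\mathsf e(\lambda),\qquad \mathsf e(0)=0.\tag{3}$$

Our first contribution is an estimator whose loss is asymptotically at most $\mathcal R(\lambda)$ for every bounded deterministic weak component of strength $\lambda$. The key step is an inequality: uneven signal strength across rows and time points can only help a correctly weighted estimator.

Our second contribution is the matching lower bound. It holds at every value of the strong factors and for every admissible mixture of types. Since $\mathcal R$ is the risk of optimal shrinkage in the Gaussian model, every GMFM is exactly as hard as the Gaussian one in the minimax sense.

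Our third contribution is the sharp boundary $\sqrt{N_1N_2}$ for testing whether the weak factors are present.

Section 2 defines the target and lists the assumptions. Section 3 states the theorems and the algorithm, and Section 4 concludes. Complete proofs follow in the Supplementary Material.

## 2 Methodology and Set Up

### 2.1 Methodology

Put $n=p_1$, $k=k_2$ and $l_{ijt}(\pi)=\log g_{ijt}(x_{ijt}\mid\pi)$. Let $w_{ijt}$ be the Fisher information of $g_{ijt}$ at $\pi^0_{ijt}$. For arrays, write $\langle\Delta,\Delta^\dagger\rangle_w=\sum w_{ijt}\Delta_{ijt}\Delta^\dagger_{ijt}$, with norm $\|\cdot\|_w$.

Part of $\theta$ can be absorbed by changing the strong factors. Small changes of this kind form the tangent space $\mathcal T$ of arrays
$$\dot r_i'F_tc_j+r_i'\dot F_tc_j+r_i'F_t\dot c_j .\tag{4}$$
Let $P$ be the $w$-orthogonal projection onto $\mathcal T$, and let $P^\perp=I-P$. The *weak component* and its *strength* are
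$$\Gamma=P^\perp\theta,\qquad \lambda=\|\Gamma\|_w^2 .$$
The loss is $\|\widehat\Gamma-\Gamma\|_w^2$. Ignoring the weak factors costs $\lambda$, so $\mathsf e(\lambda)$ measures the recoverable part.

The estimator first fits the strong factors. It then groups rows, and time points, into cells on which $w$ is nearly constant. If the weak parameters were known on a small seed set, and their cell means and covariances were known, linear message passing would estimate the rest. Neither is known. However, the output is affine in the seed values, so it lies in a computable subspace of small dimension. The cell quantities can be searched on a finite grid. A small held-out sample then makes the final choice.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ the largest absolute entry, $\|\cdot\|_*$ the nuclear norm, and $\circ$ the entrywise product. For a matrix or array, $\|\cdot\|_{\rm op}$ is its largest inner product with a rank-one element of unit norm. "W.p.a.1" means with probability tending to one as $n\to\infty$, uniformly over the parameters considered.

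### 2.2 Set Up Assumptions

The positive integers $k_1,k_2,a$ and the constants $M,K\ge1$ are fixed and known. Let $R$ and $C$ have rows $r_i'$ and $c_j'$.

**Assumption 1.**
1. $n/M\le T\le Mn$ and $k_2\le p_2\le Mn$.
2. $R'R=p_1I$, $C'C=p_2I$, and $\|r_i\|,\|c_j\|,\|F_t\|\le M$. The eigenvalues of $T^{-1}\sum_tF_tF_t'$ and $T^{-1}\sum_tF_t'F_t$ are at least $1/M$.
3. $\|u_i\|,\|G_t\|\le K$.

Part 2 is the usual strong factor condition, without distinct eigenvalues. Part 3 gives $\lambda=O(n)$. The weak parameters may depend on the strong ones in any way, and may vanish.

**Assumption 2.**
1. The entries are independent. The rows, and the time points, fall into at most $M$ known classes, and $g_{ijt}$ depends on $(i,t)$ only through their classes.
2. The support of $g_{ijt}(\cdot\mid\pi)$ does not depend on $\pi$. The remaining conditions hold uniformly in $i,j,t$ on each compact set of $\pi$. There are $b_L,b_U>0$ with $b_L\le-\partial_\pi^2l_{ijt}\le b_U$ and $|\partial_\pi^3l_{ijt}|\le b_U$.
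3. The score $\partial_\pi l_{ijt}$ is centered and sub-exponential. Its variance equals $-E\partial^2_\pi l_{ijt}$ and is Lipschitz in $\pi$.
4. In $L^2(g_{ijt}(\cdot\mid\pi))$, the ratio $g_{ijt}(\cdot\mid\pi+s)/g_{ijt}(\cdot\mid\pi)$ equals $1+s\,\partial_\pi l_{ijt}+s^2\psi_{ijt}+O(|s|^3)$, where $\psi_{ijt}$ has bounded norm.

Parts 2–4 hold for Gaussian, Poisson, probit, logit and Tobit entries. The type may vary freely across columns.

## 3 Asymptotic Theory

### 3.1 Minimax Risk

Let $\Theta_0$ be the set of arrays with at most $k_1$ row factors, at most $k_2$ column factors, and entries bounded by $M^3+1$. The strength has an intrinsic meaning.

**Proposition 1** (Strength). *Under Assumptions 1–2, $\lambda=2\min_{\pi^\dagger\in\Theta_0}\mathrm{KL}(\pi,\pi^\dagger)+o(n)$, where $\mathrm{KL}$ is the divergence between the laws of the whole sample.*

**Theorem 1** (Adaptive Upper Bound). *Under Assumptions 1–2, for every $\delta>0$ the tuning constants of Algorithm 1 below can be fixed so that*
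$$\|\widehat\Gamma-\Gamma\|_w^2\le\mathcal R(\lambda)+\delta n\qquad\text{w.p.a.1}.$$
*The same bound holds in expectation for large $n$. The tuning constants do not depend on $n$, $\pi^0$ or $\theta$.*

**Theorem 2** (Lower Bound). *For every $\delta>0$ there is $K_0$ with the following property. Under Assumptions 1–2 with $K\ge K_0$, for all large $n$, every $\pi^0$ and every $\lambda_1\in[0,Mn]$,*
$$\inf_{\widehat\Gamma}\ \sup_{\theta:\ \lambda\le\lambda_1}E\|\widehat\Gamma-\Gamma\|_w^2\ \ge\ \mathcal R(\lambda_1)-\delta n .$$
*The infimum includes estimators that know $\pi^0$.*

The function $\mathcal R$ is nondecreasing. Hence the minimax risk is $\mathcal R(\lambda_1)$, up to an error that is negligible relative to $n$ as $n\to\infty$ and then $K\to\infty$. Not knowing the strong factors costs nothing here. In the loss for the whole array, they cost their number of parameters.

**Corollary 1** (Total Risk). *Let $N_0=k_1p_1+k_2p_2+k_1k_2T$ and $\delta>0$. Under Assumptions 1–2, the tuning constants can be fixed so that*
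$$\|\widehat\pi-\pi\|_w^2\le N_0+\mathcal R(\lambda)+\delta n\qquad\text{w.p.a.1}.$$
*Conversely, let $K$ be large and $\lambda_1\le Mn$, and suppose some $\pi^0$ satisfies Assumption 1-2 with $M/2$ in place of $M$. For large $n$, every estimator has maximal expected loss at least $N_0+\mathcal R(\lambda_1)-\delta n$ over $\{(\pi^0,\theta):\lambda\le\lambda_1\}$.*

### 3.2 Determining the Number of Factors

Consider testing $H_0:\theta=0$ against $H_1:\lambda\ge\kappa\sqrt{N_1N_2}$, for fixed $\kappa>0$.

**Theorem 3** (Detection Boundary). *Let Assumptions 1–2 hold.*
1. *If $\kappa>1$, a test based on Algorithm 1 has both error probabilities tending to zero, uniformly over $H_0$ and $H_1$.*
2. *If $\kappa<1$ and $K$ is large, then for every test the type I error plus the maximal type II error stays bounded away from zero. This holds even when $\pi^0$ is known.*

For one weak row factor the boundary is $\sqrt{p_1k_2T}$. Weak column factors are covered by transposition when $p_2\asymp n$.

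**Remark 1.** The criterion of Kong and Zhang (2024) charges each factor a log-likelihood penalty of larger order than $n$. By Lemma A.1 and strong concavity, no bounded array of bounded rank improves the log-likelihood of $\pi^0$ by more than $O_p(n)$. That criterion therefore prefers $(k_1,k_2)$ to $(k_1+a,k_2)$ throughout model (2), however large $\kappa$ is.

### 3.3 Algorithm

For a $p_1\times kT$ matrix $D$ with $1\times k$ blocks $D_{it}'$, let $(\iota D)_{ijt}=p_2^{-1/2}D_{it}'c_j$. The map $\iota$ is an isometry. The tuning constants are small positive numbers $\epsilon,\eta,h,h_1$, chosen in this order.

**Algorithm 1.**

*Step 1 (Splitting).* Assign the entries independently to $\Omega_1,\Omega_2,\Omega_3$ with probabilities $\epsilon$, $\rho=1-2\epsilon$ and $\epsilon$.

*Step 2 (Pilot).* Maximize the likelihood of $\Omega_1$ over $\Theta_0$. Factor the maximizer as $\widehat r_i'\widehat F_t\widetilde c_j$, with both loading matrices normalized as in Assumption 1. Refit each $r_i$, and each $F_t$, on $\Omega_1$ over the ball of radius $M$, holding the other parameters at this maximizer. Project $\widehat r_i$ and $\widehat F_t$ onto the balls of radius $n^{-1/5}$ around their refits, obtaining $\widetilde r_i$ and $\widetilde F_t$.

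Let $\widetilde\pi,\widetilde w,\widetilde P,\widetilde\iota$ be the plug-in versions of $\pi^0,w,P,\iota$. Return zero if $\widetilde\pi\notin\Theta_0$. Otherwise form the score arrays $\widehat z^{(s)}=1_{\Omega_s}\circ\partial_\pi l(\widetilde\pi)$ for $s=2,3$.

*Step 3 (Cells).* Put rows in the same cell if they have the same class and their $\widetilde r_i$ lie in the same cube of a grid of side $h$. Group time points likewise by $\widetilde F_t$. Call rows and time points *vertices*. Place each vertex in a seed set $V_0$ independently with probability $\eta$.

*Step 4 (Propagation).* A state $\xi$ consists of vectors $\xi_i\in\mathbb R^a$ and $\xi_t=\mathrm{vec}\,\Xi_t$, with $\Xi_t$ of size $a\times k$. Let $\Pi$ subtract cell means. Given matrices $\nu_{it},\nu_{ti}$ that depend only on the cells of $i$ and $t$, set
$$D_{it}(\xi)=n^{-1/2}(\Xi_t'\xi_i+\nu_{it}\xi_i+\nu_{ti}\xi_t),\qquad\Phi(\xi)=\langle\widehat z^{(2)},\widetilde\iota D(\xi)\rangle .\tag{5}$$
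For a state $\zeta$ supported on $V_0$, start from $\xi^{-1}=0$ and $\xi^0=\Pi\zeta$, and iterate
$$\xi^{\ell+1}=\Pi\{\zeta+A^\ell\,\Pi\nabla\Phi(\xi^\ell)-B^\ell\xi^{\ell-1}\}.\tag{6}$$
Here $A^\ell$ and $B^\ell$ are block diagonal. Their blocks vanish on $V_0$ and otherwise depend only on the cell.

Let the entries of $\nu,A,B$ range over a grid of mesh $h_1$ in $[-1/h,1/h]$. For each grid point and each $\ell\le\lceil\eta^{-3}\rceil$, form two subspaces. The space $\mathcal U\subset\mathbb R^{p_1}$ is spanned by the cell-constant vectors and the columns of $(\xi^\ell_1,\dots,\xi^\ell_{p_1})'$, as $\zeta$ varies. The space $\mathcal V\subset\mathbb R^{kT}$ is spanned by the cell-constant vectors and the rows of $(\Xi^\ell_1,\dots,\Xi^\ell_T)$, as $\zeta$ varies.

*Step 5 (Fit).* Let $\widehat\Gamma$ minimize
$$\|\gamma\|_{\widetilde w}^2-2\epsilon^{-1}\langle\widehat z^{(3)},\gamma\rangle\tag{7}$$
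over all pairs $(\mathcal U,\mathcal V)$ and all $\gamma=\widetilde P^\perp\widetilde\iota D$ with $D\in\mathcal U\otimes\mathcal V$ and $\|D\|_*\le2K^2\sqrt T$. Put $\widehat\pi=\widetilde\pi+\widetilde P\{\widehat z^{(2)}/(\rho\widetilde w)\}+\widehat\Gamma$.

Since (6) is affine in $\zeta$, both subspaces have dimension $O(\eta n)$ w.p.a.1. The number of pairs is bounded in $n$, and each gives a convex problem. Apart from the pilot fit, the algorithm therefore runs in polynomial time. The grid is very large, so it establishes attainability and is not proposed for routine use.

## 4 Conclusion

Once strength is measured in Kullback–Leibler units, the minimax risk and the detection boundary for weak factors depend only on two parameter counts. The theory assumes independent entries, correctly specified densities and $T\asymp p_1$. It does not cover factors whose row and column loadings are both new, which lead to a tensor problem. Replacing the grid search by a practical data-driven weighting is a natural next step.

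## Supplementary Material

Constants in $O(\cdot)$ depend only on the fixed constants of the model. Those in $O_*(\cdot)$ may also depend on $\epsilon$ and $\eta$, but not on $h$. Errors in vectors and arrays are measured in $\|\cdot\|$ unless stated otherwise, and bounds on random quantities hold w.p.a.1.

Let $z=\partial_\pi l(\pi)$ be the true score array, and put $z^{(s)}=1_{\Omega_s}\circ z$ and $\varrho=(np_2)^{-1/2}$. The matrices $W_{it}=p_2^{-1}\sum_jw_{ijt}c_jc_j'$ have eigenvalues in $[b_L,b_U]$.

### A. Preliminaries

We use three published inequalities.

- **Talagrand (1996).** A convex 1-Lipschitz function of independent variables bounded by $b$ deviates from its mean by more than $s$ with probability at most $c_1e^{-c_2s^2/b^2}$, for universal $c_1,c_2>0$. We apply it to sub-exponential arrays after truncating at $\log^2n$ and recentering, which has a negligible effect.
- **Latała (2005).** A matrix with $O(n)$ rows and columns, whose entries are independent and centered with fourth moments at most $b^4$, has expected operator norm $O(b\sqrt n)$.
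- **Van Trees** (Gill and Levit, 1995). Take a regular model with information matrix $\mathcal I$, and a smooth compactly supported prior with information matrix $\mathcal I_0$. Any estimator of a smooth function with Jacobian $\dot\psi$ has Bayes error matrix at least $(E\dot\psi)(E\mathcal I+\mathcal I_0)^{-1}(E\dot\psi)'$.

For $\lambda\ge\sqrt{N_1N_2}$, put $x_1^*=(\lambda^2-N_1N_2)/(\lambda+N_2)$ and $x_2^*=(\lambda^2-N_1N_2)/(\lambda+N_1)$. Direct calculation gives
$$(N_1+x_1^*)(N_2+x_2^*)=\lambda^2,\qquad\frac{x_1^{*2}}{N_1+x_1^*}=\frac{x_2^{*2}}{N_2+x_2^*}=\mathsf e(\lambda),\tag{8}$$
$$\frac{d\mathcal R}{d\lambda}=\frac{N_1N_2}{\lambda^2}+\frac{N_1(N_1-N_2)}{(\lambda+N_1)^2}+\frac{N_2(N_2-N_1)}{(\lambda+N_2)^2}>0 .$$
Since $x_1^*$ increases with $\lambda$, both $\mathsf e$ and $\mathcal R$ are nondecreasing, and hence 1-Lipschitz.

Call an array *low rank* if its three unfoldings have rank $O(1)$. Elements of $\mathcal T$ are low rank, as are sums and entrywise products of two low-rank arrays. For low-rank $\Delta$ and any $Y$, the Tucker decomposition gives
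$$|\langle Y,\Delta\rangle|=O(\|Y\|_{\rm op}\|\Delta\|),\qquad\|Y\circ\Delta\|_{\rm op}=O(\|Y\|_{\rm op}\|\Delta\|_\infty).\tag{9}$$

**Lemma A.1.** *A $p_1\times p_2\times T$ array $Y$ with independent, centered, uniformly sub-exponential entries satisfies $\|Y\|_{\rm op}=O(\sqrt n)$.*

*Proof.* Split each of the three unit test vectors into a light part, with entries at most $n^{-1/4}$, and a heavy part, with at most $\sqrt n$ nonzero entries. Each of the eight resulting terms has two light or two heavy factors.

With two light factors, the test array has entries at most $n^{-1/2}$. Bernstein's inequality gives the tail $2\exp\{-c\min(s^2,s\sqrt n)\}$. Each factor ranges over a symmetric convex body, which has a $1/6$-net of size $e^{O(n)}$ in its own norm. A union bound applies with $s=O(\sqrt n)$.

With two heavy factors, nets for those two have size $e^{O(\sqrt n\log n)}$. Contracting $Y$ with a fixed pair gives a vector of expected norm $O(\sqrt n)$. By Talagrand's inequality, the norm exceeds its mean by $\sqrt n$ with probability $O(e^{-cn/\log^4n})$. A union bound again applies. ∎

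**Lemma A.2.** *(i) Every $\tau\in\mathcal T$ has a representation (4) with*
$$np_2\sum_i\|\dot r_i\|^2+np_2\sum_t\|\dot F_t\|^2+n^2\sum_j\|\dot c_j\|^2=O(\|\tau\|^2).$$
*If each $r_i,F_t,c_j,w_{ijt}$ changes by $O(h)$, with $h$ small, then $P$ changes by $O(h)$ in operator norm.*

*(ii) Let $\pi^\dagger\in\Theta_0$ satisfy $\|\pi^\dagger-\pi^0\|=O(\sqrt n)$. After orthogonal changes of basis, its normalized loadings and factors differ from the true ones by $O(\varrho)$ in root mean square. Any array whose loadings and factors are this close lies within $O(1)$ of $\pi^0+\mathcal T$.*

*Proof.* (i) Choose the representation with $R'\dot R=0$ and $C'\dot C=0$. Its three summands are orthogonal, so Assumption 1 gives the bound. The same argument applies after the perturbation. Thus every unit element of either tangent space is within $O(h)$ of the other space. The inner products also differ by a relative $O(h)$, which proves the claim.

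(ii) The row and column unfoldings of $\pi^0$ have nonzero singular values of order $n\sqrt{p_2}$. Their left singular spaces therefore move by $O\{\sqrt n/(n\sqrt{p_2})\}=O(\varrho)$. The identity $F_t=R'\pi^0_tC/(p_1p_2)$ gives the bound for the factors. Terms containing at least two increments have norm $O(\varrho^2n\sqrt{p_2})=O(1)$. ∎

**Proof of Proposition 1.** Represent $P\theta$ as in Lemma A.2(i), so that $\|\dot c_j\|=O(n^{-1/2})$. The $i$th row slices of $\theta$ and of the last two summands in (4) have norm $O(1)$. The normal equation for $\dot r_i$ then gives $\|\dot r_i\|=O(\varrho)$. Likewise $\|\dot F_t\|=O(\varrho)$. Hence $\|\Gamma\|_\infty\to0$.

The function $\pi^\dagger\mapsto\mathrm{KL}(\pi,\pi^\dagger)$ is a sum of convex functions of the entries. On the relevant range, their second derivatives are at least $b_L$, and they equal $w_{ijt}+o(1)$ near $\pi$. At $\pi-\Gamma$ its value is therefore $\lambda/2+o(n)$, and its gradient is $-w\circ\Gamma+o(\sqrt n)$.

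Adding the increments to the strong parameters gives a point of $\Theta_0$ within $O(1)$ of $\pi-\Gamma$. So the minimum is at most $\lambda/2+o(n)$, and the minimizer is within $O(\sqrt n)$ of $\pi^0$. By Lemma A.2(ii), the minimizer differs from $\pi-\Gamma$ by an element of $\mathcal T$ plus $O(1)$. Since $\Gamma$ is $w$-orthogonal to $\mathcal T$, convexity gives the reverse inequality. ∎

**Lemma A.3.** *After an orthogonal change of the true bases, $\widetilde r_i,\widetilde F_t,\widetilde c_j$ are all within $2n^{-1/5}$ of the truth. There is $\tau\in\mathcal T$ with $\|\tau\|=O_*(\sqrt n)$ such that, with $\rho_2=\rho$ and $\rho_3=\epsilon$,*
$$\big\|\widehat z^{(s)}-z^{(s)}-\rho_s\,w\circ(\Gamma+\tau)\big\|_{\rm op}=o(\sqrt n),\qquad s=2,3.\tag{10}$$

*Proof.* Let $\Delta$ be the first maximizer in Step 2 minus $\pi^0$. We have $\partial_\pi l(\pi^0)=z+O(\sqrt n)$. Strong concavity, (9) and Lemma A.1 give $\|1_{\Omega_1}\circ\Delta\|^2=O(\sqrt n\|\Delta\|)$. Since $\Delta$ is bounded, they also give $|\langle1_{\Omega_1}-\epsilon,\Delta\circ\Delta\rangle|=O(\sqrt n\|\Delta\|)$. Hence $\|\Delta\|=O_*(\sqrt n)$, and Lemma A.2(ii) applies. In particular $\max_j\|\widetilde c_j-c_j\|=O_*(n^{-1/2})$.

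Refitting to obtain uniform consistency follows an idea of Chen and Li (2024). Divide the refitting objective for row $i$ by $p_2T$. Replacing the fitted $F_t,c_j$ by the true ones changes it uniformly by $O_*(\varrho\log^2n)$, because $\|z\|_\infty\le\log^2n$. By the Hoeffding and Bernstein inequalities, simultaneously in $i$, the resulting objective is strongly concave with modulus of order $\epsilon$, and its gradient at $r_i$ is $O(n^{-1/2}\log n)$. So every refit is within $n^{-1/5}$ of the truth. The same holds for $F_t$.

The balls in Step 2 thus contain the truth, and projecting onto them does not increase any error. This proves the first claim. It also shows that $\pi-\widetilde\pi=\Gamma+\tau+O_*(1)$ and $\|\pi-\widetilde\pi\|_\infty\to0$.

With $\omega=-\partial_\pi^2l(\pi)$, Taylor's formula gives
$$\widehat z^{(s)}=z^{(s)}+1_{\Omega_s}\circ\omega\circ(\pi-\widetilde\pi)+o(\sqrt n).$$
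The array $1_{\Omega_s}\circ\omega$ has independent bounded entries with means $\rho_sw_{ijt}+O(\varrho)$. Lemma A.1 and the second part of (9) yield (10). ∎

### B. Proof of Theorem 1

#### B.1 Linear message passing

The next lemma is a linear case of state evolution (Bayati et al., 2015). We prove the block version that we need by self-avoiding walks, in the manner of Hopkins and Steurer (2017).

Let $H$ be a symmetric block matrix on $O(n)$ vertices, with blocks of bounded size and $H_{vv}=0$. Suppose the blocks above the diagonal are independent and centered, and that the entries of $\sqrt nH$ have uniformly bounded moments of each order. For block-diagonal $q$, put $\mathcal S_H(q)=E(HqH)$, which is block diagonal. Write $[yy']$ for the block-diagonal matrix with blocks $y_vy_v'$.

**Lemma B.1.** *Let the vectors $\mu^\ell$ and the block-diagonal matrices $A^\ell$ be deterministic with bounded entries, and let $A^{-1}=0$. Define*
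$$y^0=\mu^0,\qquad f^\ell=Hy^\ell-\mathcal S_H(A^{\ell-1})y^{\ell-1},\qquad y^{\ell+1}=\mu^{\ell+1}+A^\ell f^\ell,$$
$$q^0=[\mu^0\mu^{0\prime}],\qquad q^{\ell+1}=[\mu^{\ell+1}\mu^{\ell+1\prime}]+A^\ell\mathcal S_H(q^\ell)A^{\ell\prime}.$$
*Fix $\ell$. For every deterministic vector $\phi$ and every bounded deterministic block-diagonal $\Psi$,*
$$\phi'f^\ell=O_p(\|\phi\|),\qquad y^{\ell\prime}\Psi y^\ell=\mathrm{tr}(\Psi q^\ell)+O_p(\sqrt n).$$

*Proof.* Define
$$\check y_v^\ell=\sum_{s=0}^\ell\ \sum A^{\ell-1}_{v_0}H_{v_0v_1}A^{\ell-2}_{v_1}\cdots H_{v_{s-1}v_s}\mu^{\ell-s}_{v_s},$$
where the inner sum is over distinct vertices $v=v_0,\dots,v_s$.

We use the following moment bound. Consider a sum of $m$ products, each involving $s$ distinct edges, with each edge set occurring boundedly often. Its $L^p$ norm is $O\{(mn^{-s})^{1/2}\}$ for every fixed $p$. This follows by ordering the edges and applying Burkholder's inequality $s$ times.

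Expand $(H\check y^\ell)_v$ into walks $v,v_0,\dots,v_s$. There are three kinds.

- Walks that never return to $v$, multiplied by $A_v^\ell$, sum to $\check y_v^{\ell+1}-\mu_v^{\ell+1}$.
- Walks with $v_j=v$ for some $j\ge2$ have $s+1$ distinct edges and $s$ free vertices. They contribute $O(n^{-1/2})$ in $L^2$.
- Walks with $v_1=v$ give the sum over $v_0$ of $H_{vv_0}A^{\ell-1}_{v_0}H_{v_0v}$ times the part of $\check y_v^{\ell-1}$ that avoids $v_0$. The omitted part is $O(n^{-1/2})$ in $L^4$. So is $\sum_{v_0}H_{vv_0}A^{\ell-1}_{v_0}H_{v_0v}-\mathcal S_H(A^{\ell-1})_v$. These walks thus give $\mathcal S_H(A^{\ell-1})_v\check y_v^{\ell-1}+O(n^{-1/2})$ in $L^2$.

Hence $\check y$ satisfies the recursion up to a vector of norm $O_p(1)$. Since $\|H\|_{\rm op}=O_p(1)$ by Latała's inequality, $y^\ell=\check y^\ell+O_p(1)$.

We have $E\check y^\ell=\mu^\ell$. Two self-avoiding walks are correlated only if they have the same edges. For walks from the same vertex, this gives $E\check y^\ell_v\check y_v^{\ell\prime}=q_v^\ell+O(1/n)$. Walks from different vertices must be reversals of each other, which gives covariance $O(1/n)$. So $\mathrm{Cov}(\check y^\ell)$ has bounded operator norm. Applying this at step $\ell+1$, with $A^\ell=I$ and $\mu^{\ell+1}=0$, proves the first claim.

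Each term of $\check y^{\ell\prime}\Psi\check y^\ell$ is indexed by a connected multigraph. Two terms are uncorrelated unless they share an edge and every edge in their union occurs at least twice. If the union has $m$ edge occurrences, it then has at most $m/2+1$ vertices, and the covariance is $O(n^{-m/2})$. The variance is therefore $O(n)$. ∎

#### B.2 Removing the strong factors

Condition on the split, on the data in $\Omega_1$, and on $V_0$. The cells are now fixed, and $z^{(2)},z^{(3)}$ have independent centered entries.

Let $\bar r,\bar F,\bar u,\bar G$ be cell averages. Let $\bar w_{ijt}$ be the average of $w$ over the cells of $i$ and $t$, at fixed $j$. Define $\bar W$, $\bar{\mathcal T}$ and $\bar P$ from $\bar r,\bar F,c,\bar w$. Lemmas A.2 and A.3 give $\|\bar P-P\|_{\rm op}=O(h)$ and $\|\widetilde P-P\|_{\rm op}=o(1)$.

For a centered state $\xi=\Pi\xi$, let $\theta(\xi)$ be the array in (2) with parameters $\bar u_i+\xi_i$ and $\bar G_t+\Xi_t$. Put $\bar\Gamma(\xi)=\bar P^\perp\theta(\xi)$. The truth corresponds to a bounded centered state $\xi^*$, and $\bar\Gamma(\xi^*)=\Gamma+O(h\sqrt n)$.

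Centering within row cells and centering within time cells are $\bar w$-orthogonal projections. Both preserve $\bar{\mathcal T}$, so both commute with $\bar P$. Split $\theta(\xi)$ into the four corresponding orthogonal parts.

- The doubly constant part is $\theta(0)$.
- The doubly centered part is orthogonal to $\bar{\mathcal T}$.
- On the part $\varrho\,\xi_i'\bar G_tc_j$, the map $\bar P$ is weighted regression on $\bar F_tc_j$, row by row.
- On the part $\varrho\,\bar u_i'\Xi_tc_j$, it is weighted regression on $c_j\otimes\bar r_i$, at each $t$.

These regressions are well conditioned and depend only on the cell. Hence there are bounded cell-constant matrices $\nu$ in (5) for which
$$\bar\Gamma(\xi)=\bar\Gamma(0)+\iota D(\xi).\tag{11}$$
Moreover, $\iota D(\xi)$ is $\bar w$-orthogonal to both $\bar\Gamma(0)$ and $\bar{\mathcal T}$. Fix this choice of $\nu$.

Append a coordinate by setting $y_v=(\xi_v',1)'$. Then $D_{it}(\xi)=n^{-1/2}\Lambda_{it}(y_i\otimes y_t)$, with $\Lambda_{it}$ bounded and cell constant. Let $Z_{it}=p_2^{-1/2}\sum_jz^{(2)}_{ijt}c_j$. Define a symmetric $H$, with only row–time blocks, by
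$$y_i'H_{it}y_t=n^{-1/2}Z_{it}'\Lambda_{it}(y_i\otimes y_t).$$
Let $\mathcal S$ be the operator $\mathcal S_H$ with $\mathrm{Cov}(Z_{it})$ replaced by $\rho\bar W_{it}$. Each coordinate of $\mathrm{Cov}(Z_{it})-\rho\bar W_{it}$ forms a $p_1\times T$ matrix. Its operator norm is $O(hn)$, by Latała's inequality applied to the random split. Therefore
$$\|\mathcal S_H(q)-\mathcal S(q)\|=O(h\|q\|)\quad\text{for all }q.\tag{12}$$

By (10), $\widehat z^{(2)}=z^{(2)}+\rho\bar w\circ\{\bar\Gamma(\xi^*)+\bar P\tau\}$ up to $O_*(h\sqrt n)$ in operator norm. The terms $\bar P\tau$ and $\bar\Gamma(0)$ drop out of the inner product with $\iota D(\xi)$. By (11), the derivative of $\iota D$ in a unit centered direction is low rank, with norm $O(1+\|\xi\|/\sqrt n)$. Replacing $\widetilde\iota$ by $\iota$ has relative effect $o(1)$. Thus (9) gives, for all centered $\xi$,
$$\Pi\nabla\Phi(\xi)=\Pi\big\{Hy+\mathcal S([yy^{*\prime}])y^*\big\}_-+O_*(h)(\sqrt n+\|\xi\|).\tag{13}$$
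The subscript "$-$" deletes the appended coordinate. The main term no longer involves the pilot error $\tau$.

#### B.3 The key inequality

For a square matrix $\alpha$, let $\alpha^+=\mathrm{diag}(\alpha,1)$. Given matrices $\alpha_i$ on the rows and $\beta_t$ on the time points, define
$$\mathcal E(\alpha,\beta)=\rho\|\bar\Gamma(0)\|_{\bar w}^2+\frac\rho n\sum_{i,t}\mathrm{tr}\{\Lambda_{it}'\bar W_{it}\Lambda_{it}(\alpha_i^+\otimes\beta_t^+)\}.$$
For centered states $\xi,\xi^\dagger$, we have
$$\rho\langle\bar\Gamma(\xi),\bar\Gamma(\xi^\dagger)\rangle_{\bar w}=\mathcal E(\alpha,\alpha),\qquad\alpha_v=\text{cell average of }\xi_v\xi_v^{\dagger\prime}.\tag{14}$$
Let $d_v(\alpha)$ be $\mathcal S(\alpha^+)_v$ without its last row and column. Then
$$\mathcal E(\alpha,\beta)=\mathcal E(0,\beta)+\sum_i\mathrm{tr}\{\alpha_id_i(\beta)\}=\mathcal E(\alpha,0)+\sum_t\mathrm{tr}\{\beta_td_t(\alpha)\}.$$
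The map $d$ is affine and increasing, with $d(0)\succeq0$.

Let $\Sigma_v$ be the cell average of $\xi_v^*\xi_v^{*\prime}$. Then $\bar\lambda:=\mathcal E(\Sigma,\Sigma)=\rho\lambda+O(hn)$. Starting from $Q^0=\eta\Sigma$, define blockwise
$$d^\ell=d(Q^\ell),\qquad s^\ell=\Sigma^{1/2}d^\ell\Sigma^{1/2},\qquad X^\ell=\Sigma^{1/2}(I+s^\ell)^{-1}\Sigma^{1/2},\qquad Q^{\ell+1}=\Sigma-(1-\eta)X^\ell.$$
This is the Gaussian-prior form of the recursion in Behne and Reeves (2022) and Pak et al. (2023), with a seed. By induction, $\eta\Sigma\preceq Q^\ell\preceq Q^{\ell+1}\preceq\Sigma$. Put $\mathcal E_\ell=\mathcal E(Q^\ell,Q^\ell)$.

**Lemma B.2.** *Whatever $\bar W$ and $\Sigma$ are, some $\ell<\lceil\eta^{-3}\rceil$ satisfies $\mathcal E_{\ell+1}\ge\mathsf e(\bar\lambda)-O(\eta n)$.*

*Proof.* The sequence $\mathcal E_\ell$ increases within $[0,\bar\lambda]$. Choose $\ell$ with $\mathcal E_{\ell+1}-\mathcal E_\ell=O(\eta^3n)$. Write $s=s^\ell$ and $m=(\eta I+s)(I+s)^{-1}$, so that $Q^{\ell+1}=\Sigma^{1/2}m\Sigma^{1/2}$. Put $\check Q=\Sigma^{1/2}m^{-1}\Sigma^{1/2}$.

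For $b>0$ and positive definite $Y$, we have $bY+b^{-1}Y^{-1}\succeq2I$. Apply this to $Y=(m_i^+)^{-1}\otimes m_t^+$, and conjugate by $(\Sigma_i^+\otimes\Sigma_t^+)^{1/2}$. Summing over $i,t$ and optimizing over $b$ gives
$$\bar\lambda^2\le\mathcal E(\check Q,Q^{\ell+1})\,\mathcal E(Q^{\ell+1},\check Q).\tag{15}$$

Since $\check Q\preceq\eta^{-2}Q^{\ell+1}$, we also have $d(\check Q)\preceq\eta^{-2}d(Q^{\ell+1})$. Hence
$$\mathcal E(\check Q,Q^{\ell+1})-\mathcal E(\check Q,Q^\ell)\le\eta^{-2}(\mathcal E_{\ell+1}-\mathcal E_\ell)=O(\eta n).$$
Let $\sigma_1,\dots,\sigma_{N_1}$ be the eigenvalues of the row blocks $s_i$. Put $e_0=\mathcal E(0,Q^\ell)\ge0$ and $x_1=e_0+\sum\sigma_j$. Since $m$ commutes with $s$ and $m\succeq s(I+s)^{-1}$,
$$\mathcal E(\check Q,Q^\ell)\le e_0+\sum(1+\sigma_j)=N_1+x_1,$$
$$\mathcal E_{\ell+1}\ge\mathcal E(Q^{\ell+1},Q^\ell)\ge e_0+\sum\frac{\sigma_j^2}{1+\sigma_j}\ge\frac{x_1^2}{N_1+x_1}.$$
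The last step is the Cauchy–Schwarz inequality. The time blocks give the same statements with $N_2$ and a number $x_2\ge0$.

By (15), $\lambda_2:=\{(N_1+x_1)(N_2+x_2)\}^{1/2}\ge\bar\lambda-O(\eta n)$. Evaluate (8) at $\lambda_2$. Its first identity shows that $x_1\ge x_1^*$ or $x_2\ge x_2^*$. In either case its second identity gives $\mathcal E_{\ell+1}\ge\mathsf e(\lambda_2)$. Since $\mathsf e$ is nondecreasing and 1-Lipschitz, the lemma follows. ∎

#### B.4 One candidate attains this value

In (6), take $\zeta_v=\xi^*_v1(v\in V_0)$, $X^{-1}=0$, and
$$A_v^\ell=X_v^\ell1(v\notin V_0),\qquad B^\ell=(1-\eta)A^\ell\{d(X^{\ell-1})-d(0)\}.$$
Apply Lemma B.1 with these $A^\ell$, padded by zeros, and with
$$\mu^0_-=\zeta,\qquad\mu_-^{\ell+1}=\zeta+A^\ell d^\ell\xi^*.$$
The appended coordinates of $\mu^\ell$ equal one.

First we compute the cell moments of $y^\ell_-$. The seed set is a random sample of each cell, and
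$$X^\ell d^\ell\Sigma=X^\ell(d^\ell\Sigma d^\ell+d^\ell)X^\ell=\Sigma-X^\ell.$$
Lemma B.1, (12) and induction on $\ell$ therefore show that the cell averages of $y^\ell_{v-}\xi_v^{*\prime}$ and of $y^\ell_{v-}y_{v-}^{\ell\prime}$ both equal $Q^\ell$. The errors, weighted by cell size, sum to $O_*(hn)$. Also, $\Pi$ changes $f^\ell_-$ and $y^\ell_-$ by only $O_p(1)$.

Next we show by induction that $\xi^\ell=y^\ell_-+O_*(h\sqrt n)$. By the cell moments just found, the second term in (13) is $d^\ell\xi^*+O_*(h\sqrt n)$ after centering. The first term is
$$\Pi\{f^\ell+\mathcal S_H(A^{\ell-1})y^{\ell-1}\}_-=f^\ell_-+(1-\eta)\{d(X^{\ell-1})-d(0)\}y^{\ell-1}_-+O_*(h\sqrt n).$$
Here the error from replacing $\mathcal S_H$ by $\mathcal S$ is controlled by (12) and the quadratic statement of Lemma B.1. The contribution of the appended coordinate is cell constant, so $\Pi$ removes it. After multiplication by $A^\ell$, the middle term is cancelled by $B^\ell\xi^{\ell-1}$. What remains of (6) is $\zeta+A^\ell d^\ell\xi^*+A^\ell f_-^\ell=y_-^{\ell+1}$, which completes the induction.

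For fixed $h$, the iterates are Lipschitz in the coefficients, with a constant of order $\sqrt n$. So the same approximation holds at a grid point once $h_1$ is small enough. With $\ell$ from Lemma B.2, (14) gives
$$\rho\|\bar\Gamma(\xi^{\ell+1})-\bar\Gamma(\xi^*)\|_{\bar w}^2=\bar\lambda-\mathcal E_{\ell+1}+O_*(hn).$$

Let $D^\dagger$ be the matrix with blocks $n^{-1/2}(\bar u_i+\xi_i^{\ell+1})'(\bar G_t+\Xi_t^{\ell+1})$. It belongs to one of the spaces $\mathcal U\otimes\mathcal V$. Since $Q^{\ell+1}\preceq\Sigma$, its nuclear norm is at most $\{1+O_*(h)\}K^2\sqrt T$. Hence $\gamma^\dagger=\widetilde P^\perp\widetilde\iota D^\dagger$ is a candidate in Step 5, and
$$\|\gamma^\dagger-\Gamma\|_w^2\le\mathcal R(\lambda)+O\{(\epsilon+\eta)n\}+O_*(hn).\tag{16}$$

#### B.5 The final fit

Every candidate is $O(\sqrt n)$ times a convex combination of arrays $\widetilde P^\perp\widetilde\iota(uv')$, with unit $u\in\mathcal U$ and $v\in\mathcal V$. These arrays are low rank and have bounded norm. By (9), (10) and $\|\widetilde P-P\|_{\rm op}=o(1)$, the objective (7) equals
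$$\|\gamma-\Gamma\|_w^2-\lambda-2\epsilon^{-1}\langle z^{(3)},\gamma\rangle+o(n)$$
uniformly over candidates.

The subspaces are independent of $z^{(3)}$. Split $z^{(3)}$ at level $\eta^{-1/4}$ into a centered bounded part and a centered remainder. We bound the inner product of each with $\widetilde P^\perp\widetilde\iota(uv')$.

For the bounded part, Hoeffding's inequality and nets of size $e^{O(\eta n)}$ give the uniform bound $O(\eta^{1/4}\sqrt n)$.

The remainder has fourth moments $O(\eta)$. By Latała's inequality, its contraction with $\widetilde C/\sqrt{p_2}$ has expected operator norm $O(\eta^{1/4}\sqrt n)$. Its Euclidean projection on the range of $\widetilde P$, which has dimension $O(n)$, has expected norm of the same order. Talagrand's inequality makes both bounds hold w.p.a.1.

Thus $\sup_\gamma|\langle z^{(3)},\gamma\rangle|=O(\eta^{1/4}n)$. Together with (16),
$$\|\widehat\Gamma-\Gamma\|_w^2\le\mathcal R(\lambda)+O\{(\epsilon+\eta^{1/4}/\epsilon)n\}+O_*(hn).$$
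Choose $\epsilon,\eta,h,h_1$ in turn. The loss is always $O(n)$, so the bound also holds in expectation. ∎

### C. Proof of Theorem 2

#### C.1 The least favorable prior

The prior spreads information evenly over the vertices. It uses a block form of the scaling of Sinkhorn (1964), related to operator scaling (Gurvits, 2004). Landa et al. (2022) used the scalar form to normalize noise.

**Lemma C.1.** *There are scalars $\alpha_i>0$ and $k\times k$ matrices $\beta_t\succ0$, all uniformly bounded, such that*
$$\sum_t\alpha_i\mathrm{tr}(W_{it}\beta_t)=kT,\qquad\sum_i\alpha_i\beta_t^{1/2}W_{it}\beta_t^{1/2}=p_1I.$$

*Proof.* Minimize
$$\sum_{i,t}\alpha_i\mathrm{tr}(W_{it}\beta_t)-kT\sum_i\log\alpha_i-p_1\sum_t\log\det\beta_t.$$
This function is invariant under $(\alpha,\beta)\mapsto(b\alpha,\beta/b)$, so we may impose $\sum\alpha_i=p_1$. The first term is then at least $b_Lp_1\sum\mathrm{tr}\,\beta_t$, and the minimum is attained in the interior. The two equations are the first-order conditions. They give $b_LI\preceq\beta_t^{-1}\preceq b_UI$ and $\alpha_i\le b_U/b_L$. ∎

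Let $\xi$ be a state whose coordinates are i.i.d., bounded and symmetric, with variance one. Constants in Sections C–E may depend on this law. Given $\lambda_0=O(n)$, set
$$u_i=\alpha_i^{1/2}\xi_i,\qquad G_t=(\lambda_0/N_2)^{1/2}\,\Xi_t\beta_t^{1/2},\qquad S_{it}=\frac{\lambda_0\alpha_i}{nN_2}\beta_t^{1/2}W_{it}\beta_t^{1/2}.\tag{17}$$
Assumption 1-3 holds for large $K$. We have $\|S_{it}\|=O(1/n)$, and
$$\|\theta\|_w^2=\sum_{i,t}\xi_i'\Xi_tS_{it}\Xi_t'\xi_i,\qquad\sum_t\mathrm{tr}\,S_{it}=\frac{\lambda_0}{N_1},\qquad\sum_iS_{it}=\frac{\lambda_0}{N_2}I.\tag{18}$$

Entries of $\theta$ at different $(i,t)$ are uncorrelated, so $\|\mathrm{Cov}(\theta)\|_{\rm op}=O(1/n)$ and $E\|P\theta\|^2=O(1)$. The quantity $\|\theta\|_w^2$ has mean $\lambda_0$, and changes by $O(1)$ when one $\xi_v$ changes. Hence $\lambda=\lambda_0+o_p(n)$.

The theorem is trivial if $\lambda_1\le\delta n$. Otherwise take $\lambda_0=\lambda_1-\delta n/2$. Estimators may be projected onto a ball of radius $O(\sqrt n)$, so the event $\lambda>\lambda_1$ contributes $o(n)$ to the Bayes risk. It therefore suffices to find a $\sigma$-field $\mathcal F$, containing the data, with
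$$E\|E(\theta\mid\mathcal F)\|_w^2\le\mathsf e(\lambda_0)+\delta n/4.\tag{19}$$
We give the coordinates a smooth compactly supported density with Fisher information at most $1+\varepsilon$, where $\varepsilon>0$ is small. A smooth truncation of the normal density has this property.

#### C.2 Pinning

This step and the next use the pinning and cavity ideas of Montanari (2008) and Coja-Oghlan et al. (2018).

Reveal uniformly chosen scalar coordinates of $\xi$, one at a time. Let $\mathsf K$ be the current posterior covariance matrix. Revealing coordinate $j$ lowers its expected trace by at least the linear regression gain $\sum_l\mathsf K_{lj}^2/\mathsf K_{jj}$. We have $\mathsf K_{jj}=O(1)$ and $\mathrm{tr}\,\mathsf K=O(n)$. So some fixed set of at most $\sqrt n$ revealed coordinates gives $E\|\mathsf K\|^2=O(n^{3/2})$.

Let $\mathcal F$ be generated by these coordinates and the data. Let $\mathbb Q$ be the posterior and $\widehat\xi$ its mean. For two states, define the overlap matrices
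$$\mathsf R_i(\xi^1,\xi^2)=\sum_t\Xi_t^1S_{it}\Xi_t^{2\prime},\qquad\mathsf R_t(\xi^1,\xi^2)=\sum_iS_{it}\otimes\xi_i^1\xi_i^{2\prime},$$
and in this section put $d_v=\mathsf R_v(\widehat\xi,\widehat\xi)$. Each entry of $\mathsf R_v$ is a bilinear form of operator norm $O(1/n)$. Its variance under $\mathbb Q^{\otimes2}$ is $O(n^{-2}\|\mathsf K\|^2+n^{-1}\|\mathsf K\|)$. Hence
$$\max_vE\,\mathbb Q^{\otimes2}\|\mathsf R_v-d_v\|\to0.\tag{20}$$

#### C.3 Removing one slice

Let $v$ be a vertex with no revealed coordinate. Let $\mathcal F_v$ omit the data in slice $v$. Let $\mathbb Q_v$ be the corresponding posterior, with mean $\widehat\xi^{(v)}$. Under $\mathbb Q_v$, the vector $\xi_v$ has its prior law and is independent of the rest.

Let $\mathcal L_v(\xi)$ be the likelihood ratio of slice $v$ against $\pi^0$. The slice has $O(np_2)$ entries, each shifted by $O(\varrho)$. If $\xi^1_v=\xi^2_v=x$, Assumption 2-4 gives
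$$E_{\pi^0}\{\mathcal L_v(\xi^1)\mathcal L_v(\xi^2)\}=\exp\{x'\mathsf R_v(\xi^1,\xi^2)x+o(1)\}.\tag{21}$$

We have $d\mathbb Q/d\mathbb Q_v=\mathcal L_v/\mathbb Q_v(\mathcal L_v)$. A draw $\xi^1$ from $\mathbb Q_v$ is conditionally independent of the slice, so Taylor's formula gives $\log\mathcal L_v(\xi^1)=O_p(1)$. The denominator is the conditional density of the slice against its law under $\pi^0$, and has bounded expectation by (21). So $d\mathbb Q/d\mathbb Q_v$, evaluated at $\xi^1$, is bounded away from zero in probability, uniformly in $v$.

Consequently, events of vanishing probability under $E\mathbb Q^{\otimes2}$ have vanishing probability under $E\mathbb Q_v^{\otimes2}$. The overlaps are bounded, so (20) transfers. Uniformly in $v$ and every vertex $v_1$,
$$E\,\mathbb Q_v^{\otimes2}\|\mathsf R_{v_1}-d_{v_1}\|\to0,\qquad E\|d^{(v)}_{v_1}-d_{v_1}\|\to0,\tag{22}$$
where $d_{v_1}^{(v)}=\mathsf R_{v_1}(\widehat\xi^{(v)},\widehat\xi^{(v)})$ is $\mathcal F_v$-measurable.

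Fix $\xi_v=x$ and compare two likelihood ratios. One averages $\mathcal L_v$ over the other coordinates under $\mathbb Q_v$. The other fixes them at $\widehat\xi^{(v)}$. Expand their squared $L^2$ distance under $\pi^0$. By (21) and (22), each of the three inner products is $\exp(x'd_v^{(v)}x)+o_p(1)$, so the distance vanishes.

Given $\mathcal F_v$, the slice is therefore close in total variation to a regular experiment for $\xi_v$ with information $d^{(v)}_v+o(1)$. Apply van Trees' inequality in that experiment to the bounded estimator $\widehat\xi_v$. In the true experiment, its error matrix is $I-E(\widehat\xi_v\widehat\xi_v'\mid\mathcal F_v)$. With $f(s)=(\varepsilon+s)/(1+\varepsilon+s)$, we obtain
$$E(\widehat\xi_v\widehat\xi_v'\mid\mathcal F_v)\preceq f(d_v^{(v)})+o_{L^1}(1)I,\tag{23}$$
uniformly in $v$.

#### C.4 Closing the inequalities

Put $\mathsf a^2=N_1^{-1}\sum_iE\,\mathrm{tr}\,d_i^2$ and $\mathsf b^2=N_2^{-1}\sum_tE\,\mathrm{tr}\,d_t^2$. By (22), $d_i$ may be replaced by the $\mathcal F_t$-measurable matrix $d_i^{(t)}$ and then restored. Revealed vertices contribute $o(n)$. So (23) gives
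$$N_1\mathsf a^2=\sum_{i,t}E\,\widehat\xi_t'(S_{it}\otimes d_i)\widehat\xi_t\le\sum_{i,t}E\,\mathrm{tr}\{(S_{it}\otimes d_i)f(d_t)\}+o(n).$$
By (18) and the Cauchy–Schwarz inequality,
$$\sum_{i,t}E\,\mathrm{tr}(S_{it}\otimes d_i)\le\lambda_0\mathsf a,$$
$$\sum_{i,t}E\,\mathrm{tr}\{(S_{it}\otimes d_i)d_t\}\le\Big[\sum_{i,t}E\,\mathrm{tr}(S_{it}\otimes d_i^2)\Big]^{1/2}\Big[\sum_{i,t}E\,\mathrm{tr}\{(S_{it}\otimes I)d_t^2\}\Big]^{1/2}=\lambda_0\mathsf{ab}.$$
Bound the concave function $f$ by its tangent line at $\mathsf b$, whose coefficients are nonnegative. This gives $N_1\mathsf a^2\le\lambda_0\mathsf af(\mathsf b)+o(n)$. The same argument applies to the time points, so
$$N_1\mathsf a\le\lambda_0f(\mathsf b)+o(n),\qquad N_2\mathsf b\le\lambda_0f(\mathsf a)+o(n).\tag{24}$$
Similarly, (20), (23) and the tangent line at $\mathsf a$ give
$$E\|E(\theta\mid\mathcal F)\|_w^2=\sum_iE\,\widehat\xi_i'd_i\widehat\xi_i+o(n)\le N_1\mathsf af(\mathsf a)+o(n).\tag{25}$$

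Divide by $n$, and pass to convergent subsequences as $n\to\infty$ and then $\varepsilon\to0$. This is possible because (24) bounds $\mathsf a$ and $\mathsf b$. With $x_1=N_1\mathsf a$ and $x_2=N_2\mathsf b$, the limit of (24) is
$$x_1\le\frac{\lambda_0x_2}{N_2+x_2},\qquad x_2\le\frac{\lambda_0x_1}{N_1+x_1}.$$
Substituting the second inequality into the first shows that either $x_1=0$ or $N_1N_2+(N_2+\lambda_0)x_1\le\lambda_0^2$. By (8), the limit $x_1^2/(N_1+x_1)$ of the bound in (25) is at most $\mathsf e(\lambda_0)$. This proves (19) for small $\varepsilon$. ∎

### D. Proof of Theorem 3

*Part 1.* Reject when $\|\widehat\Gamma\|^2_{\widetilde w}>2\delta n$. Under $H_0$, Theorem 1 gives $\|\widehat\Gamma\|_w^2\le\delta n$. Under $H_1$ it gives
$$2\sqrt\lambda\,\|\widehat\Gamma\|_w\ge\mathsf e(\lambda)-\delta n.$$
Here $\lambda=O(n)$, $\mathsf e(\lambda)/n$ is bounded below, and $\|\widetilde w-w\|_\infty\to0$. Both error probabilities vanish for small $\delta$.

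*Part 2.* We use a conditional second moment, as in Perry et al. (2018). Fix $\kappa<\kappa_0<\kappa_1<1$. Take the prior (17) with random signs as coordinates and $\lambda_0=\kappa_0\sqrt{N_1N_2}$. Let $\mathsf M$ be the $p_1\times kT$ matrix with blocks $\xi_i'\Xi_tS_{it}$, so that $\|\mathsf M\|=O(1)$.

The symmetric matrix $\mathsf G_{i_1i_2}=\sum_t\mathrm{tr}(S_{i_1t}S_{i_2t})$ is positive semidefinite, with nonnegative entries and trace $O(1)$. By (18), its row sums equal $\kappa_0^2$. In $E\,\mathrm{tr}(\mathsf{MM}')^m$, terms with a repeated row or time index total $O(1/n)$ for fixed $m$. Evaluating the other terms gives
$$E\,\mathrm{tr}(\mathsf{MM}')^m=a\,\mathrm{tr}\,\mathsf G^m+o(1)\le a\,\kappa_0^{2m-2}\,\mathrm{tr}\,\mathsf G+o(1).$$
Markov's inequality with arbitrarily large $m$ shows that $\|\mathsf M\|_{\rm op}\le\kappa_1$ w.p.a.1. Condition the prior on this event and on $\lambda\ge\kappa\sqrt{N_1N_2}$. Their intersection $\mathcal A$ has probability tending to one.

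Let $\mathcal L_\theta$ be the likelihood ratio of the whole sample against $\pi^0$. Since $\sum\theta_{ijt}^4=O(1)$, Assumption 2-4 gives
$$E_{\pi^0}(\mathcal L_\theta\mathcal L_{\theta^\dagger})\le\exp\{\langle\theta,\theta^\dagger\rangle_w+\langle b\circ\theta\circ\theta,\theta^\dagger\rangle+\langle b\circ\theta^\dagger\circ\theta^\dagger,\theta\rangle+O(1)\}$$
for a bounded deterministic array $b$. For independent sign vectors $x,y$ and $\|Y\|_{\rm op}<1$, comparison with Gaussian vectors gives $Ee^{x'Yy}\le\det(I-YY')^{-1/2}$.

Let $\theta,\theta^\dagger$ be independent draws from the unconditioned prior. Given $\theta$, the first term in the exponent is a sum of $a$ independent such bilinear forms in the signs of $\theta^\dagger$, each with matrix $\mathsf M$. For $\theta\in\mathcal A$, its exponential moment of any fixed order $p\in(1,1/\kappa_1)$ is bounded.

Given $\theta$, the second term is a bilinear form whose matrix has entries $O(n^{-3/2})$, and hence norm $o(1)$. All its fixed exponential moments are bounded. The third term is symmetric to the second.

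By Hölder's inequality, the mixture likelihood ratio under the conditioned prior has second moment $O(1)$. A test of size $\alpha$ therefore has average power $O(\sqrt\alpha)$, which proves the claim. ∎

### E. Proof of Corollary 1

*Upper bound.* By Lemma A.3 and (9),
$$\widehat\pi-\pi=\rho^{-1}\widetilde P(z^{(2)}/\widetilde w)+(\widehat\Gamma-\Gamma)+o(\sqrt n).$$
Given the split and the pilot, $\|\widetilde P(z^{(2)}/\widetilde w)\|^2_{\widetilde w}$ is a projection quadratic form of rank at most $N_0$. Its arguments are independent and centered, with variances at most $1+o(1)$ and bounded fourth moments. It is therefore at most $N_0+o_p(n)$. The two main terms are $w$-orthogonal up to $o_p(n)$. Apply Theorem 1 with small $\epsilon$.

*Lower bound.* Start from the given $\pi^0$. Perturb the coordinates of $r_i$ and $F_t$ by $\varrho$ times, and those of $c_j$ by $n^{-1}$ times, the coordinates of a vector $\vartheta$. Let these be i.i.d. with a fixed smooth compactly supported density, dilated by a large constant $J$. Independently, draw $u,G$ as in Section C. For large $n$ the resulting parameters satisfy Assumption 1 after renormalization, and the weights change by $o(1)$. Split the loss into its $P$ and $P^\perp$ parts.

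We have $P^\perp(\pi-\pi^0)=P^\perp\theta+o(\sqrt n)$. Section C uses (18) only up to relative errors $o(1)$, so it applies conditionally on $\vartheta$. The $P^\perp$ part thus has Bayes risk at least $\mathcal R(\lambda_1)-3\delta n/4-o(n)$.

Uniformly on the support of the prior, the Jacobian of $\pi$ in $\vartheta$ is within $o(1)$ in operator norm of a fixed map onto $\mathcal T$. By Lemma A.2(i), the nonzero singular values of that map are bounded above and below. The prior information is $O(J^{-2})I$. Conditionally on $u,G$, van Trees' inequality bounds the Bayes risk of the $P$ part below by
$$\{1-O(J^{-2})\}\dim\mathcal T-o(n).$$
Since $\dim\mathcal T=N_0-k_1^2-k_2^2$, a large $J$ completes the proof. ∎
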